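# Nearest Neighbor Estimators with General Weight Functions for Random Fields

Claude

*Autonomous unpublished manuscript*

Tran and Yakowitz proved that the $k$-NN density estimator with uniform weight is asymptotically normal on a mixing field indexed by $Z^N$, and left general weight functions open. We treat this problem for stationary fields whose density is positive and continuous at the point of estimation and whose pair densities are uniformly bounded near it. Suppose the strong mixing coefficient of two sets of sites at distance $t$ is $o(t^{-\nu})$ times the smaller cardinality, with $\nu\ge 2N$. Let the weight have modulus of continuity $(\log 1/h)^{-\kappa}$ along rays, relative to an integrable power envelope. Then the estimator, centered at the smoothed density, is asymptotically normal as $k\to\infty$ and $k/n\to0$ if $\kappa>2$, and also if $\kappa>1$ and $k=O(n^{1-N/\nu})$. For observations of dimension at least two and polynomially growing $k$, the bound $\kappa>1$ cannot be improved. We construct a continuous weight with $\kappa=1$, and a field mixing faster than every power, for which the normalized error tends to infinity along a subsequence.

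*Key words and phrases:* random field, nearest neighbor estimator, weight function, mixing, maximal inequality.

## 1. INTRODUCTION

A nearest neighbor density estimator is a kernel estimator whose bandwidth is read off the sample. With independent observations one can condition on this bandwidth, and its randomness causes little trouble. That device is lost under spatial dependence. Tran and Yakowitz [19] proved asymptotic normality on a mixing lattice field for the uniform weight function, for which the estimator depends on the data only through the bandwidth. They left the case of a general weight function open. Our purpose is to prove the limit theorem in that case and to find how much regularity of the weight it needs.

Let $\{X_{\mathbf i}:\mathbf i\in Z^N\}$ be a strictly stationary field with values in $R^d$ and marginal density $f$. For a finite set $S$ of sites, $|S|$ is its cardinality and $\mathscr B(S)=\sigma(X_{\mathbf i}:\mathbf i\in S)$. The Euclidean distance between two sets of sites is $\hat d(S,S')$. For $\sigma$-fields $\mathscr A$ and $\mathscr B$, put
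$$\alpha(\mathscr A,\mathscr B)=\sup\{|P(AB)-P(A)P(B)|:A\in\mathscr A,\ B\in\mathscr B\}.$$
As in [19], we assume throughout that for all finite $S,S'$,
$$\alpha(\mathscr B(S),\mathscr B(S'))\le \hat f(|S|,|S'|)\,\varphi(\hat d(S,S')),\tag{1.1}$$
where $\varphi(t)\downarrow0$ and $\hat f$ is positive, symmetric, and nondecreasing in each argument. The two usual cases are
$$\hat f(a,b)\le\min\{a,b\}\tag{1.2}$$
and, for some $\tilde k>1$,
$$\hat f(a,b)\le C(a+b+1)^{\tilde k}.\tag{1.3}$$
The sets in (1.1) may be interlaced, and we shall use this.

The field is observed on a set $I_n$ of $n$ sites, of any shape. Limits are taken as $n\to\infty$, possibly along a subsequence. Fix $x\in R^d$, and let $\Gamma_n$ be the distance from $x$ to the $k$th nearest observation, where $k=k(n)$. The estimator with weight function $w$ is
$$f_n(x)=\frac1{n\Gamma_n^d}\sum_{\mathbf i\in I_n}w\Big(\frac{X_{\mathbf i}-x}{\Gamma_n}\Big).\tag{1.4}$$
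We write $c$ for the volume of the unit ball and $C$ for constants that may change from line to line. In the absence of ties, $w=c^{-1}1\{\|u\|\le1\}$ gives the estimator of Loftsgaarden and Quesenberry [15], which is the one studied in [19].

For independent data, asymptotic normality of (1.4) goes back to Moore and Yackel [18] and Mack [16]. Under dependence, Boente and Fraiman [3] studied consistency, and Li and Tran [14] studied nearest neighbor regression on random fields. Recent work concerns the convergence of nearest neighbor radii (Gao, Hou, and Lin [12]) and rates for spatial functional regression (Bouka [5]). For a nonrandom bandwidth, El Machkouri [11] proved asymptotic normality under minimal bandwidth conditions when $\sum t^{2N-1}\alpha_{1,\infty}(t)<\infty$. Here $\alpha_{1,\infty}$ is the mixing coefficient between one site and an arbitrary set.

To pass to the random bandwidth one must control the sum in (1.4) uniformly over dilations of $w$. This is elementary for weights that are Lipschitz or monotone along rays. For rougher weights it is an empirical process problem. The theorem of Andrews and Pollard [1] for strongly mixing sequences requires polynomial bracketing numbers; see also Ben Hariz [2] and, for geometrically mixing sequences, the recent preprint [20]. Our hypothesis bounds only the *logarithm* of the bracketing numbers by a power, and our mixing rates are polynomial.

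Our results are as follows. Suppose $f$ is positive and continuous at $x$, the pair densities are uniformly bounded near $(x,x)$, and (1.2) holds with $\varphi(t)=o(t^{-\nu})$ for some $\nu\ge2N$. Let $\mathscr W_\kappa$ be the class, defined in Section 2, of weights with logarithmic modulus of order $\kappa$ along rays. Jumps are also allowed through monotone terms.

* The estimator, centered at the smoothed density, is asymptotically normal for every $w\in\mathscr W_\kappa$ with $\kappa>2$, whenever $k\to\infty$ and $k/n\to0$. If also $k=O(n^{1-N/\nu})$, then $\kappa>1$ suffices (Theorem 3.1 and Proposition 3.1).
* Under (1.2), this contains the main theorem of [19]. In the planar example of that paper, the requirement $\varphi(t)=O(t^{-\nu})$ with $\nu>65/2$ becomes $\varphi(t)=o(t^{-4})$ (Example 3.1).
* If $d\ge2$ and $k$ grows at least like a power of $n$, the conclusion fails for some continuous probability density $w\in\mathscr W_1$ and some field that mixes faster than every power (Theorem 4.1). Hence the theorem of [19] does not extend to all continuous weights, and the exponent $1$ is exact.

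We do not determine the best exponent when $d=1$ or when $k$ is of larger order than $n^{1-N/\nu}$. The main new tools are the maximal inequality of Theorem 2.1 and the construction behind Theorem 4.1.

## 2. PRELIMINARIES

We begin with two known lemmas. Up to its constant, the first is the covariance inequality of Dehling and Philipp [10].

**LEMMA 2.1.** *Let $Y$ and $Y'$ take values in the unit ball of a Euclidean space, and be measurable with respect to $\mathscr A$ and $\mathscr B$, respectively. Then, in every dimension,*
$$|E\langle Y,Y'\rangle-\langle EY,EY'\rangle|\le8\,\alpha(\mathscr A,\mathscr B).$$

*Proof.* By approximation, assume that $Y$ and $Y'$ take finitely many values $y_a$ and $y'_b$. Put $p_{ab}=P(Y=y_a,Y'=y'_b)-P(Y=y_a)P(Y'=y'_b)$. For all signs $s_a,s'_b$ we have $|\sum p_{ab}s_as'_b|\le4\alpha$. Grothendieck's inequality, whose real constant is less than $2$ (Krivine [13]), gives $|\sum p_{ab}\langle y_a,y'_b\rangle|\le8\alpha$. ∎

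Let $\varrho(\mathscr A,\mathscr B)$ be the supremum of the correlations between square integrable variables measurable with respect to $\mathscr A$ and $\mathscr B$. The next lemma is due to Csáki and Fischer; see Bradley [6, Section 5].

**LEMMA 2.2.** *If the $\sigma$-fields $\mathscr A_a\vee\mathscr B_a$, $a\ge1$, are independent, then $\varrho(\bigvee_a\mathscr A_a,\bigvee_a\mathscr B_a)=\sup_a\varrho(\mathscr A_a,\mathscr B_a)$.*

Fix any $\tau>0$ and put $G(u)=(1+\|u\|)^{-d-\tau}$. For $\kappa>0$, let $\mathscr W_\kappa$ consist of the functions $w=w_1+w_2-w_3$ with Borel terms of the following kinds. The first term satisfies $|w_1|\le CG$ and
$$|w_1(e^hu)-w_1(u)|\le \frac{C\,G(u)}{(\log(1/|h|))^{\kappa}},\qquad u\in R^d,\quad 0<|h|\le\tfrac12.\tag{2.1}$$
The terms $w_2$ and $w_3$ are bounded, have bounded support, and are nonincreasing along every ray from the origin. The uniform weight, the Gaussian weight, and all Hölder continuous weights with bounded support belong to every $\mathscr W_\kappa$. Neither symmetry nor positivity is required.

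*Assumption 1.* The density $f$ is continuous at $x$, and $f(x)>0$.

*Assumption 2.* There is a neighborhood $U$ of $x$ such that the laws of $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, have uniformly bounded densities on $U\times U$.

*Assumption 3.* $k\to\infty$ and $\pi_n\equiv k/n\to0$.

*Assumption 4.* $\sum_{\mathbf j\ne\mathbf 0}\min\{\pi_n^2,\ \hat f(1,n)\varphi(\|\mathbf j\|)\}=o(\pi_n)$.

*Assumption 5.* There are a number $\gamma\in[1,2]$ and positive integers $q=q(n)$ such that
$$\alpha_n\equiv\hat f(n,n)\varphi(q)\to0,\qquad k=O\big((n/q^N)^\gamma\big).$$

Proposition 3.1 reduces the last two assumptions to a rate for $\varphi$.

Choose $r_n$ with $P(\|X_{\mathbf 0}-x\|\le r_n)=\pi_n$. By Assumptions 1 and 3,
$$cf(x)r_n^d/\pi_n\to1.\tag{2.2}$$
For a bounded Borel function $g$ and a finite set $J$ of sites, write
$$\xi_{\mathbf i}=(X_{\mathbf i}-x)/r_n,\qquad S_J(g)=\sum_{\mathbf i\in J}\{g(\xi_{\mathbf i})-Eg(\xi_{\mathbf i})\}.$$

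The following maximal inequality carries the proof of Theorem 3.1. When $\gamma=1$, it shows that the largest of $m$ such sums is $O_P(k^{1/2}\log m)$, however large $m$ is. The mixing coefficient enters once and is not multiplied by $m$.

**THEOREM 2.1.** *Suppose Assumptions 1–5 hold. Let $\{g_t\}$ be a countable family of Borel functions with $|g_t|\le G$, and let $H_t\ge1$ satisfy $\sum_te^{-H_t}\le1$. Then for $n\ge n_0$ and $M\ge1$,*
$$P\Big\{\sup_t\frac{|S_{I_n}(g_t)|}{H_t^\gamma}>CM^2k^{1/2}\Big\}\le C(M^{-2}+\alpha_n),$$
*where $C$ and $n_0$ do not depend on $\{g_t\}$, $\{H_t\}$, or $M$.*

**LEMMA 2.3.** *Suppose Assumptions 1–4 hold.*

(i) *We have $EG(\xi_{\mathbf 0})\le C\pi_n$. Uniformly over finite $J$ and Borel $g$ with $|g|\le G$,*
$$\operatorname{Var}S_J(g)=|J|\{Eg^2(\xi_{\mathbf 0})+o(\pi_n)\}\le C|J|\pi_n.$$

(ii) *For each fixed Borel $g$ with $|g|\le CG$, $k^{-1/2}S_{I_n}(g)\xrightarrow{\mathscr L}N(0,c^{-1}\int g^2)$.*

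(iii) $\log(r_n/\Gamma_n)=O_P(k^{-1/2})$.

Both results are proved in the Appendix.

## 3. ASYMPTOTIC NORMALITY OF $f_n$

Define the smoothed density and the limiting variance by
$$\bar f(r)=\int w(u)f(x+ru)\,du,\qquad \sigma_w^2=cf^2(x)\int w^2(u)\,du.$$

**THEOREM 3.1.** *Suppose Assumptions 1–5 hold and $w\in\mathscr W_\kappa$ for some $\kappa>\gamma$. Then*
$$k^{1/2}\big(f_n(x)-\bar f(\Gamma_n)\big)\xrightarrow{\mathscr L}N(0,\sigma_w^2).\tag{3.1}$$

*Proof.* For real $h$ put $Z_n(h)=k^{-1/2}S_{I_n}(w(e^h\,\cdot))$. Then
$$k^{1/2}\big(f_n(x)-\bar f(\Gamma_n)\big)=\frac{k}{n\Gamma_n^d}\,Z_n\big(\log(r_n/\Gamma_n)\big).$$
By (2.2) and Lemma 2.3(iii),
$$k/(n\Gamma_n^d)\to cf(x)\quad\text{in probability}.\tag{3.2}$$
In view of Lemma 2.3(ii) and (iii), it suffices to show that for every fixed $a>0$,
$$\sup_{|h|\le ak^{-1/2}}|Z_n(h)-Z_n(0)|\to0\quad\text{in probability}.\tag{3.3}$$
Since $Z_n$ is linear in $w$, the three terms of $w$ can be treated separately.

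First let $w=w_1$. We use chaining. For $|h|\le\frac12$ and $j\ge0$, let $h_j$ be $h$ rounded toward zero to a multiple of $2^{-2^j}$. Then $h_j$ takes at most $2^{2^j}+1$ values. For $j\ge1$ it determines $h_{j-1}$, and $|h_j-h_{j-1}|\le2^{-2^{j-1}}$. By (2.1), there is a constant $C_0$ such that the functions
$$g_{j,h_j}(u)=C_0^{-1}2^{j\kappa}\{w(e^{h_j}u)-w(e^{h_{j-1}}u)\},\qquad j\ge1,$$
are bounded in absolute value by $G$. Assign the number $H=2^{j+2}$ to each function of level $j$. Then $\sum e^{-H}\le1$. Theorem 2.1 gives random variables $\Delta_n=O_P(1)$ such that
$$|Z_n(h_j)-Z_n(h_{j-1})|\le\Delta_n2^{j(\gamma-\kappa)}\qquad\text{for all }j\ge1,\ |h|\le\tfrac12.$$
There are integers $j_n\to\infty$ such that $h_{j_n}=0$ whenever $|h|\le ak^{-1/2}$. Also $Z_n(h_j)\to Z_n(h)$ as $j\to\infty$, by (2.1). So the supremum in (3.3) is at most $\Delta_n\sum_{j>j_n}2^{j(\gamma-\kappa)}$, which tends to zero in probability.

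Now let $w$ be $w_2$ or $w_3$. We use a monotone comparison, as in Moore and Yackel [17]. Put $m_n(h)=nEw(e^h\xi_{\mathbf 0})$. Since $w$ has bounded support and $f$ is bounded near $x$, for large $n$ and $-\frac12\le h\le h'\le\frac12$ we have
$$0\le m_n(h)-m_n(h')\le Cnr_n^d\int\{w(e^hu)-w(e^{h'}u)\}\,du\le Ck(h'-h).\tag{3.4}$$
The function $w(e^h\,\cdot)-w$ is bounded and has constant sign. Hence (3.4) and Lemma 2.3(i) give
$$E(Z_n(h)-Z_n(0))^2\le C|h|+o(1),\tag{3.5}$$
uniformly in $|h|\le\frac12$. Divide $[-ak^{-1/2},ak^{-1/2}]$ into $m$ equal intervals. If $h$ lies in one of them, say $[h',h'']$, then monotonicity and (3.4) give
$$Z_n(h'')-Ca/m\le Z_n(h)\le Z_n(h')+Ca/m.$$
Apply (3.5) at the $m+1$ endpoints. Letting $n\to\infty$ and then $m\to\infty$ proves (3.3). ∎

The usual bias conditions allow centering at $f(x)$. The following is immediate from (3.1) and (3.2).

**COROLLARY 3.1.** *Let the hypotheses of Theorem 3.1 hold, and let $\rho>0$.*

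(i) *If $\bar f(r)-f(x)=O(r^\rho)$ as $r\to0$ and $k=o(n^{2\rho/(d+2\rho)})$, then*
$$k^{1/2}(f_n(x)-f(x))\xrightarrow{\mathscr L}N(0,\sigma_w^2).$$

(ii) *If $\bar f(r)-f(x)=br^\rho+o(r^\rho)$ and $k^{1/2}(k/n)^{\rho/d}\to a<\infty$, then the limit is $N(ab(cf(x))^{-\rho/d},\sigma_w^2)$.*

The condition on $\bar f$ in (i) holds if $\int w=1$, $\int\|u\|^\rho|w(u)|\,du<\infty$, and $|f(y)-f(x)|\le C\|y-x\|^\rho$ for all $y$.

**PROPOSITION 3.1.** *Suppose Assumption 3 holds, $\varphi(t)=o(t^{-\nu})$, and $k=O(n^\beta)$ with $0<\beta\le1$.*

(i) *Under (1.2), if $\nu\ge2N$, then Assumptions 4 and 5 hold with*
$$\gamma=\max\{1,\ \beta\nu/(\nu-N)\}\le2.$$

(ii) *Under (1.3), if $\beta<1$ and $\nu\ge N(2+\tilde k/(1-\beta))$, then Assumptions 4 and 5 hold with $\gamma=1$.*

*Proof.* In case (i), $\hat f(1,n)\le1$. In case (ii), $\hat f(n,n)\le Cn^{\tilde k}\le C\pi_n^{2-\nu/N}$. So in both cases $\hat f(1,n)\le C\pi_n^{2-\nu/N}$. Fix $\epsilon>0$ and split the sum in Assumption 4 at $\|\mathbf j\|=(\epsilon/\pi_n)^{1/N}$. It is at most
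$$C\epsilon\pi_n+\hat f(1,n)\,o(\pi_n^{\nu/N-1})=C\epsilon\pi_n+o(\pi_n),$$
which proves Assumption 4. For Assumption 5, take $q=\lceil n^{1/\nu}\rceil$ in case (i) and $q=\lceil\pi_n^{-1/N}\rceil$ in case (ii). ∎

**EXAMPLE 3.1.** Suppose (1.2) and Assumptions 1–6 of [19] hold, with local Lipschitz order $\rho$. Our Assumptions 1–3 follow at once. Assumptions 3, 4, and 5(ii) of [19] give $k=o(n^{2\rho/(d+2\rho)})$ and integers $q$ with
$$q^N=o(k^{1/2}),\qquad n\varphi(q)\to0.$$
On cubes of side $m$ this forces $m^N\varphi(m^{1/2})\to0$. Thus $\varphi(t)=o(t^{-2N})$, and our Assumption 4 holds. Also $n/q^N\ge k^{(d+\rho)/(2\rho)}$ for large $n$, so our Assumption 5 holds with
$$\gamma=\max\{1,\ 2\rho/(d+\rho)\}.$$
This equals $1$ when $\rho\le d$. For the uniform weight $\sigma_w^2=f^2(x)$, and Assumption 2 excludes ties near $x$. Corollary 3.1(i) therefore contains Theorem 3.1 of [19] under (1.2).

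For $N=2$ and $k=n^{1/2}$, the example in [19] requires $\varphi(t)=O(t^{-\nu})$ with $\nu>65/2$. By Proposition 3.1(i), the rate $\varphi(t)=o(t^{-4})$ suffices, for every $w\in\mathscr W_\kappa$ with $\kappa>1$.

The theorem of [19] is also stated under (1.3), although the covariance bound preceding (A.52) there is the one supplied by (1.2). Under (1.3) we rely on Proposition 3.1(ii), and we do not claim that its hypothesis follows from those of [19].

## 4. SHARPNESS OF THE CONDITION ON THE WEIGHT FUNCTION

With a nonrandom bandwidth no regularity of $w$ is needed, by Lemma 2.3(ii). With the nearest neighbor bandwidth, even continuity is not enough.

**THEOREM 4.1.** *Let $d\ge2$, $N\ge1$, and $x=0$. Suppose $k(n)/n\to0$ and $k(n)\ge n^\beta$ for some $\beta>0$ and all large $n$. There exist a strictly stationary field and a weight function $w$ with the following properties.*

(i) *The density $f$ is Lipschitz, and is constant and positive near $0$. Assumption 2 holds.*

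(ii) *Conditions (1.1) and (1.2) hold, with $\varphi(t)=O(t^{-\nu})$ for every $\nu$.*

(iii) *The weight $w$ is a continuous probability density supported by the unit ball, and satisfies (2.1) with $\kappa=1$.*

(iv) *Along a sequence of cubes $I_n$, $k^{1/2}|f_n(0)-f(0)|\to\infty$ in probability.*

The proof is in the Appendix. Its idea is that the direction of each observation stores many signs, one for each of a large number of channels. In a few channels the signs are biased throughout the sample. The fine digits of $\Gamma_n$ point to such channels, and these are the channels that $w$ reads. Mixing survives because each level of bias is hard to distinguish from a slightly lower level that is far more probable.

**COROLLARY 4.1.** *Let $d\ge2$, $\nu\ge2N$, and $k=\lfloor n^\beta\rfloor$ with $0<\beta\le1-N/\nu$. Consider the fields satisfying Assumptions 1 and 2, (1.1), and (1.2) with $\varphi(t)=o(t^{-\nu})$. Then (3.1) holds for all these fields, all sets $I_n$, and all $w\in\mathscr W_\kappa$ if and only if $\kappa>1$.*

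*Proof.* Sufficiency follows from Theorem 3.1 and Proposition 3.1(i). If $\kappa\le1$, then $\mathscr W_1\subset\mathscr W_\kappa$. In Theorem 4.1 we have $\bar f(r)=f(0)$ for small $r$, so (3.1) fails. ∎

If $k=\lfloor n^\beta\rfloor$ with $\beta<2/(d+2)$, the field of Theorem 4.1 satisfies all six assumptions of [19] with $\rho=1$. In the notation of that paper, take $p=\lceil n^{\beta/(3N)}\rceil$, $q=\lceil n^{\beta/(6N)}\rceil$, $c_{\mathbf n}=n^{(1-\beta)/(2N)}$, and $\delta$ small. Together with Example 3.1, this shows that for $d\ge2$ and $\rho=1$ the threshold $\kappa>1$ is also exact under (1.2) and the original hypotheses.

## 5. ESTIMATING JOINT DENSITIES

Fix distinct sites $\mathbf j_1,\dots,\mathbf j_m$, and suppose that $Y_{\mathbf i}=(X_{\mathbf i+\mathbf j_1},\dots,X_{\mathbf i+\mathbf j_m})$ has a density $f_Y$ on $R^{md}$. Two of these vectors may share a component, so Assumption 2 needs some care.

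**PROPOSITION 5.1.** *Let the hypotheses of Proposition 3.1(i) hold, with $\gamma$ as given there. Let $y=(y_1,\dots,y_m)$ have distinct components, and let $f_Y$ be positive and continuous at $y$. Suppose the pairs $(Y_{\mathbf i},Y_{\mathbf j})$ with no site in common have uniformly bounded densities on a fixed neighborhood of $(y,y)$. Then (3.1) holds for the estimator of $f_Y(y)$ based on $\{Y_{\mathbf i}:\mathbf i\in I_n\}$, for every weight in $\mathscr W_\kappa$ on $R^{md}$ with $\kappa>\gamma$.*

*Proof.* The field $\{Y_{\mathbf i}\}$ satisfies (1.1) and (1.2) with rate $m\varphi(t-2\max_a\|\mathbf j_a\|)$ for large $t$. If $\mathbf i\ne\mathbf j$ and $Y_{\mathbf i},Y_{\mathbf j}$ share a site, that site occupies different positions in the two vectors. They cannot then both lie in a sufficiently small neighborhood of $y$. So Assumption 2 holds for $\{Y_{\mathbf i}\}$, and Theorem 3.1 applies. ∎

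## APPENDIX

### Proof of Lemma 2.3

(i) Shrink $U$ so that $f$ is bounded on it. If $X_{\mathbf i}\notin U$, then $G(\xi_{\mathbf i})\le Cr_n^{d+\tau}$. Since $G$ is integrable, Assumption 2 and (2.2) give
$$EG(\xi_{\mathbf i})\le C\pi_n,\qquad EG(\xi_{\mathbf i})G(\xi_{\mathbf j})\le C\pi_n^2\quad(\mathbf i\ne\mathbf j).\tag{A.1}$$
By (A.1) and Lemma 2.1,
$$|\operatorname{Cov}(g(\xi_{\mathbf i}),g(\xi_{\mathbf j}))|\le C\min\{\pi_n^2,\ \hat f(1,n)\varphi(\|\mathbf i-\mathbf j\|)\}.$$
Now use Assumption 4, together with $(Eg(\xi_{\mathbf 0}))^2\le C\pi_n^2$ and $g^2\le G$.

(ii) We use a differential equation for the characteristic function, in the spirit of Bolthausen [4], and the telescoping by distance found in Dedecker [9] and El Machkouri [11]. Put
$$V_{\mathbf i}=k^{-1/2}\{g(\xi_{\mathbf i})-Eg(\xi_{\mathbf i})\},\qquad W=\sum_{\mathbf i\in I_n}V_{\mathbf i},\qquad s^2=c^{-1}\int g^2.$$
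Dominated convergence on $U$, and the bound above outside $U$, give $\pi_n^{-1}Eg^2(\xi_{\mathbf 0})\to s^2$. By (i), $k^{-1}\sum g^2(\xi_{\mathbf i})$ has variance $O(1/k)$. It differs from $\sum V_{\mathbf i}^2$ by $O(\pi_n)$ in $L^1$. Therefore
$$E\Big|\sum V_{\mathbf i}^2-s^2\Big|\to0,\qquad\sum E|V_{\mathbf i}|^3=O(k^{-1/2}).\tag{A.2}$$

Fix $\mathbf i$, and list the other sites of $I_n$ as $\mathbf j_1,\dots,\mathbf j_{n-1}$ in order of nonincreasing distance from $\mathbf i$. Put $W_0=0$ and $W_a=V_{\mathbf j_1}+\dots+V_{\mathbf j_a}$. Then
$$EV_{\mathbf i}e^{\mathrm i\lambda(W-V_{\mathbf i})}=\sum_{a=1}^{n-1}EV_{\mathbf i}\big(e^{\mathrm i\lambda W_a}-e^{\mathrm i\lambda W_{a-1}}\big).$$
The difference in parentheses has modulus at most $|\lambda V_{\mathbf j_a}|$. It depends only on sites at distance at least $\|\mathbf i-\mathbf j_a\|$ from $\mathbf i$. By (A.1) and Lemma 2.1, the $a$th term has modulus at most
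$$C|\lambda|k^{-1}\min\{\pi_n^2,\ \hat f(1,n)\varphi(\|\mathbf i-\mathbf j_a\|)\}.$$
By Assumption 4, the sum over $a$ and $\mathbf i$ tends to zero. Let $\Phi_n(\lambda)=Ee^{\mathrm i\lambda W}$. Using (A.2), we obtain, uniformly for bounded $\lambda$,
$$\Phi_n'(\lambda)=\mathrm i\sum_{\mathbf i}EV_{\mathbf i}e^{\mathrm i\lambda W}\big(1-e^{-\mathrm i\lambda V_{\mathbf i}}\big)+o(1)=-\lambda s^2\Phi_n(\lambda)+o(1).$$
Multiplying by $e^{s^2\lambda^2/2}$ and integrating gives $\Phi_n(\lambda)\to e^{-s^2\lambda^2/2}$.

(iii) Fix $a>0$ and let $n$ be large. The number of observations within distance $r_n\exp(\pm ak^{-1/2})$ of $x$ has variance at most $Ck$, by (i). By Assumption 1, its mean is at least $k+ak^{1/2}/C$ for the upper sign and at most $k-ak^{1/2}/C$ for the lower sign. Here $C$ does not depend on $a$. Chebyshev's inequality gives
$$\limsup P\{|\log(r_n/\Gamma_n)|>ak^{-1/2}\}\le C/a^2.\qquad∎$$

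### Proof of Theorem 2.1

We split the sample at random into two weakly dependent parts. Random splitting is familiar from moment inequalities under interlaced maximal correlation conditions; see Bryc and Smoleński [8]. Here each part is mapped into the unit ball of a Euclidean space, so that a large maximum forces the two images to overlap.

**LEMMA A.1.** *Let $\mathscr P$ and $T$ be finite sets. For each $A\subset\mathscr P$ let $\mathscr F_A$ be a $\sigma$-field, and suppose $\alpha(\mathscr F_A,\mathscr F_{A^c})\le\alpha$. For $t\in T$, let $F_A(t)$ be a real $\mathscr F_A$-measurable variable and let $F(t)$ be any real random variable. Write $\operatorname{Ave}$ for the average over all $A\subset\mathscr P$. Suppose that on an event $\Omega_0$,*
$$\operatorname{Ave}\,\exp|F_A(t)-F(t)|\le4\qquad\text{for all }t.\tag{A.3}$$
*Then for all real numbers $u_t$ and $H_t$,*
$$P\big(\Omega_0\cap\{F(t)\ge u_t+H_t\text{ for some }t\}\big)\le160\alpha+40\sum_te^{-H_t}+40\max_{A,t}P\{F_A(t)>u_t\}.$$

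*Proof.* Put $z_A(t)=\exp(F_A(t)-u_t-H_t)$ and $Z_A=\sum_tz_A(t)$. Define $z(t)$ and $Z$ from $F$ in the same way. The vector
$$\psi_A(t)=\big(z_A(t)/(1+Z_A)\big)^{1/2},\qquad t\in T,$$
is $\mathscr F_A$-measurable and has Euclidean norm at most $1$. Splitting according to whether $F_A(t)\le u_t$, we get
$$E\psi_A(t)\le e^{-H_t/2}+\big(P\{F_A(t)>u_t\}\,E\psi_A^2(t)\big)^{1/2}.$$
Square and sum over $t$ to bound $\|E\psi_A\|^2$. Lemma 2.1 then gives, for every $A$,
$$E\langle\psi_A,\psi_{A^c}\rangle\le8\alpha+2\sum_te^{-H_t}+2\max_{A',t}P\{F_{A'}(t)>u_t\}.\tag{A.4}$$

Now fix an outcome in the event to be bounded, so that $Z\ge1$. Put $D_A=F_A-F$. By concavity of the logarithm,
$$\log\langle\psi_A,\psi_{A^c}\rangle\ge\log Z+\sum_t\frac{z(t)}Z\,\frac{D_A(t)+D_{A^c}(t)}2-\frac{\log(1+Z_A)+\log(1+Z_{A^c})}2.$$
By (A.3), $\operatorname{Ave}D_A(t)\ge-\log4$ and $\operatorname{Ave}Z_A\le4Z$. Averaging and using Jensen's inequality, we find
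$$\operatorname{Ave}\langle\psi_A,\psi_{A^c}\rangle\ge\frac Z{4(1+4Z)}\ge\frac1{20}.$$
The inner product is nonnegative at every outcome. Comparison with the average of (A.4) proves the lemma. ∎

We turn to the theorem. It suffices to treat a finite family. Partition $Z^N$ into cubes of side $q$, and sort them into $2^N$ classes by the parities of their indices. Distinct cubes of one class are more than $q$ apart. It suffices to bound the sum over one class.

Let $\mathscr P$ consist of the nonempty intersections $B$ of these cubes with $I_n$. Let $\mathscr F_A$ be generated by the observations in the blocks $B\in A$. Then $\alpha(\mathscr F_A,\mathscr F_{A^c})\le\alpha_n$. Put $\epsilon_B=1$ for $B\in A$ and $\epsilon_B=-1$ otherwise. We shall use twice that
$$\operatorname{Ave}\,\exp\Big|\sum\epsilon_Ba_B\Big|\le2e^{1/2}<4\qquad\text{if }\sum a_B^2\le1.\tag{A.5}$$
Call an event *exceptional* if its probability is at most $C(M^{-2}+\alpha_n)$. Both applications of Lemma A.1 will use $MH_t$ in place of $H_t$. Note that $\sum e^{-MH_t}\le e^{1-M}\le CM^{-2}$.

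*The sum of squares.* Put $Y_B(t)=S_B(g_t)$ and $N_B=\sum_{\mathbf i\in B}G(\xi_{\mathbf i})$. By Lemma 2.3(i) and Assumption 5,
$$EN_B\le Cq^N\pi_n\le\mu\equiv Ck^{1-1/\gamma}.$$
Thus $|Y_B(t)|\le|N_B-EN_B|+2\mu$. If $|Y_B(t)|>4\mu$, it follows that $|Y_B(t)|\le2|N_B-EN_B|$. With $W_B(t)=\min\{1,Y_B^2(t)/(16\mu^2)\}$, we conclude that
$$\sum_BY_B^2(t)\le16\mu^2\sum_BW_B(t)+4\sum_B(N_B-EN_B)^2.\tag{A.6}$$
The last sum does not depend on $t$ and has mean at most $Ck$. So it is at most $M^2k$ outside an exceptional event.

Apply Lemma A.1, with $\Omega_0$ the whole space, to
$$F_A(t)=\Big(\sum_{B\in A}W_B(t)\Big)^{1/2},\qquad F(t)=\Big(\frac12\sum_BW_B(t)\Big)^{1/2},\qquad u_t=\frac{Mk^{1/2}}{4\mu}.$$
If all $W_B(t)$ vanish, then $F_A(t)=F(t)$. Otherwise
$$|F_A(t)-F(t)|\le\Big|\sum\epsilon_BW_B(t)\Big|\Big/\Big(2\sum W_B(t)\Big)^{1/2}.$$
Since $W_B^2\le W_B$, (A.3) follows from (A.5). By Lemma 2.3(i),
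$$P\{F_A(t)>u_t\}\le P\Big\{\sum_B Y_B^2(t)>M^2k\Big\}\le CM^{-2}.$$
Lemma A.1 and (A.6) show that, outside an exceptional event,
$$\Big(\sum_BY_B^2(t)\Big)^{1/2}\le v_t\equiv CM(k^{1/2}+\mu H_t)\qquad\text{for all }t.\tag{A.7}$$

*The sum itself.* Let $\Omega_0$ be the event (A.7). For each choice of sign, apply Lemma A.1 to
$$F_A(t)=\pm\frac1{v_t}\sum_{B\in A}Y_B(t),\qquad F(t)=\pm\frac1{2v_t}\sum_BY_B(t),\qquad u_t=1.$$
Again (A.3) follows from (A.5), and Lemma 2.3(i) gives $P\{F_A(t)>1\}\le Ck/v_t^2\le CM^{-2}$. Hence, outside an exceptional event,
$$\Big|\sum_BY_B(t)\Big|\le2v_t(1+MH_t)\le CM^2(k^{1/2}H_t+\mu H_t^2)\qquad\text{for all }t.$$
The left side is also at most $\sum_B(N_B+EN_B)$, which is at most $M^2k$ outside an exceptional event. Finally, since $1\le\gamma\le2$,
$$\min\{k,\ k^{1/2}H_t+\mu H_t^2\}\le k^{1/2}H_t+k^{1-\gamma/2}(\mu H_t^2)^{\gamma/2}\le Ck^{1/2}H_t^\gamma.\qquad∎$$

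### Proof of Theorem 4.1

The field is assembled from independent building blocks at widely separated scales. This is a standard scheme for mixing counterexamples; see, for example, Bradley [7]. We first make the marginal law uniform on the unit ball, and adjust it at the end. Randomness is called *private* if it is used at one site only and is independent of everything else. Constants depend only on $d$, $N$, and $\beta$.

*Step 1. Notation.* A uniform point of the unit ball is $e^{-T}\Theta$, where $T$ is exponential with rate $d$ and $\Theta$ is an independent uniform direction. The exponential density factorizes over the integer part and the binary digits of $T$, so these are all independent. For $l\ge1$ put
$$M_l=2^{2^{l-1}},\qquad t_l(T)=\lfloor M_l^2T\rfloor\bmod M_l.$$
We call $t_l(T)$ the $l$th *word* of $T$. It consists of the binary digits in places $2^{l-1}+1,\dots,2^l$, so the words are independent. Since $P\{t_l(T)=t\}$ is proportional to $e^{-dt/M_l^2}$,
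$$P\{t_l(T)=t\}\ge e^{-d/M_l}/M_l,\qquad0\le t<M_l.\tag{A.8}$$

The construction has stages $p=1,2,\dots$. Stage $p$ has a side length $m_p$, and we put
$$n_p=m_p^N,\qquad k_p=k(n_p),\qquad Q_p=\{-m_p,\dots,m_p\}^N,\qquad g_p=\lfloor d^{-1}\log(n_p/k_p)\rfloor,$$
$$\varepsilon_p=\exp\{-(\log n_p)^{3/2}\},\qquad\delta_p=k_p^{-1/2}(\log n_p)^{2/3},$$
$$L_p=\{l:k_p^{1/8}\le2^l\le k_p^{1/4}\},\qquad\lambda_l=\Big\lfloor\frac{2^l}{8(\log n_p)^{3/2}}\Big\rfloor\quad(l\in L_p).$$
Let $m_p$ grow so fast that $m_{p+1}\ge2m_p$, $g_{p+1}\ge g_p+5$, and the sets $L_p$ are disjoint. Take $m_1$ so large that the inequalities below, each valid for all large $n_p$, hold at every stage.

When one stage is under discussion we omit the subscript $p$. Since $k\ge n^\beta$, we have $C^{-1}\log n\le|L|\le C\log k$. For $l\in L$,
$$\lambda_l\delta\le k^{-1/4},\qquad M_l\,\varepsilon^{\lambda_l+1}\ge\exp(2^l/5).\tag{A.9}$$
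Moreover,
$$k^{1/2}\delta\sum_{l\in L}2^{-l}\lambda_l\ge C^{-1}(\log n)^{1/6}.\tag{A.10}$$

Let $v(\theta)$ be the distribution function of the first coordinate of $\Theta$, evaluated at the first coordinate of $\theta$. Because $d\ge2$, the function $v$ is continuous and $v(\Theta)$ is uniform on $[0,1]$. Number the pairs $(l,s)$, with $l\in\bigcup L_p$ and $s$ a residue modulo $M_l$, by distinct positive integers $a(l,s)$. Put
$$e_{l,s}(\theta)=\operatorname{sign}\sin\big(2^{a(l,s)}\pi v(\theta)\big).$$
The variables $e_{l,s}(\Theta)$ are independent fair signs.

*Step 2. Channels.* Give the sites independent *types* $K_{\mathbf i}$, distributed as $\lfloor T\rfloor$. A site is a *pointer* of stage $p$ if $|K_{\mathbf i}-g_p|\le1$, and a *carrier* of stage $p$ if $K_{\mathbf i}=g_p+3$. No site has more than one role.

Stage $p$ has a channel $(l,t)$ for each $l\in L_p$ and each residue $t$ modulo $M_l$. The random inputs of the channels are independent of one another and of the types. We describe one channel.

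Take independent *heights* $R_{\mathbf j}$, $\mathbf j\in Z^N$, with $P\{R_{\mathbf j}=a\}$ proportional to $\varepsilon^a$ for $a=0,\dots,\lambda_l$. Put
$$B_{\mathbf i}=\delta\max_{\mathbf j\in\mathbf i+Q}R_{\mathbf j}.$$
Then $0\le B_{\mathbf i}\le k^{-1/4}$ and $P\{B_{\mathbf i}\ne0\}\le|Q|\varepsilon$. Hence $|\operatorname{Cov}(B_{\mathbf i},B_{\mathbf j})|\le|Q|\varepsilon$. The covariance vanishes unless $\mathbf i-\mathbf j\in Q+Q$.

We cancel these covariances. For each unordered pair of distinct sites with $\mathbf i-\mathbf j\in Q+Q$, take an independent centered vector $(\eta_{\mathbf{ij}},\eta_{\mathbf{ji}})$ with
$$|\eta_{\mathbf{ij}}|=|\eta_{\mathbf{ji}}|=|\operatorname{Cov}(B_{\mathbf i},B_{\mathbf j})|^{1/2},\qquad\eta_{\mathbf{ij}}\eta_{\mathbf{ji}}=-\operatorname{Cov}(B_{\mathbf i},B_{\mathbf j}).$$
These conditions determine its law. Put $b_{\mathbf i}=B_{\mathbf i}-EB_{\mathbf i}+\sum_{\mathbf j}\eta_{\mathbf{ij}}$. Then
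$$Eb_{\mathbf i}=0,\qquad Eb_{\mathbf i}b_{\mathbf j}=0\ \ (\mathbf i\ne\mathbf j),\qquad|b_{\mathbf i}-B_{\mathbf i}|\le\varepsilon^{1/3},\qquad|b_{\mathbf i}|\le2k^{-1/4}\le\tfrac12.\tag{A.11}$$

Given these variables and the types, the channel produces two outputs at each site, independently and by private randomness:

* a *sign* $\sigma_{\mathbf i}=\pm1$, with mean $b_{\mathbf i}$ if $\mathbf i$ is a carrier of this stage and mean $0$ otherwise;
* a *flag* $\zeta_{\mathbf i}\in\{0,1\}$, equal to $1$ with probability $\varepsilon\,1\{R_{\mathbf i}=\lambda_l\}$.

We write $\sigma_{\mathbf i}(l,t)$ and $\zeta_{\mathbf i}(l,t)$ when the channel must be shown.

*Step 3. The field.* We form $X_{\mathbf i}$ from the type and the outputs at $\mathbf i$, using private randomness.

Let $T_{\mathbf i}$ have integer part $K_{\mathbf i}$. Draw its first binary digit and its words independently, with the laws they have for $T$. If $\mathbf i$ is a pointer of stage $p$ and $l\in L_p$, the $l$th word is drawn in the following special way. With probability $e^{-d/M_l}$, choose it uniformly from $\{t:\zeta_{\mathbf i}(l,t)=1\}$, or from all residues if this set is empty. By exchangeability of the channels, this choice is uniformly distributed. With the remaining probability, use the residual law that makes the mixture equal to the law of $t_l(T)$. This is possible by (A.8).

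The flags at $\mathbf i$ involve only the heights at $\mathbf i$, and different words use different channels. So the $T_{\mathbf i}$ are independent and exponential with rate $d$.

Next draw $\Theta_{\mathbf i}$ from the conditional law of a uniform direction given the values
$$e_{l,s}(\Theta_{\mathbf i})=\sigma_{\mathbf i}(l,\ t_l(T_{\mathbf i})-s)\qquad\text{for all }(l,s).\tag{A.12}$$
Put $X_{\mathbf i}=e^{-T_{\mathbf i}}\Theta_{\mathbf i}$. The construction is translation invariant, so the field is strictly stationary.

Given the type, the signs at a single site are independent and fair, by (A.11). They are also independent of $T_{\mathbf i}$. Indeed, a carrier draws $T_{\mathbf i}$ privately, and every other site draws its signs privately. Hence (A.12) holds almost surely and $X_{\mathbf i}$ is uniform on the unit ball.

*Step 4. Pair densities.* We show that the law of $(X_{\mathbf i},X_{\mathbf j})$ is at most $C$ times the product of its marginals. It suffices to prove this conditionally on the two types, for the variables $D_{\mathbf i}=(T_{\mathbf i},\sigma_{\mathbf i}(\cdot,\cdot))$ and $D_{\mathbf j}$.

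These variables are independent unless both sites have roles in the same stage. For two pointers they are independent because they use different heights. For two carriers they are independent because, in each channel, the two signs are fair and uncorrelated by (A.11).

There remains the case of a pointer $\mathbf i$ and a carrier $\mathbf j$ of the same stage. The only dependence is then between $t_l(T_{\mathbf i})$ and $\sigma_{\mathbf j}(l,\cdot)$ for $l\in L$, and these pairs are independent for different $l$. Fix $l$ and put $\vartheta=(1+2k^{-1/4})/(1-2k^{-1/4})$.

Given $\sigma_{\mathbf j}(l,\cdot)$, the flags $\zeta_{\mathbf i}(l,t)$ are independent. By Bayes' formula and (A.11), the conditional odds of each flag are within a factor $\vartheta$ of the common unconditional odds. Exchanging two flags therefore changes the conditional probability of a flag configuration by a factor of at most $\vartheta^2$. So the choice among flagged channels selects any given $t$ with conditional probability at most $\vartheta^2/M_l$. The conditional law of the word is thus at most $\vartheta^2$ times its unconditional law. Since $\vartheta^{2|L|}\le C$, the claim follows.

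*Step 5. Mixing.* Let $S$ and $S'$ be disjoint finite sets with $1\le|S|\le|S'|$. Condition on all the types. Call a stage *regular* if every cube $\mathbf j+Q$ with $\mathbf j\in S+Q$ contains at most $3^{N+1}k$ of its carriers. A site is a carrier with probability at most $k/n$, and $|Q|\le3^Nn$. By the exponential Markov inequality, the stage is irregular with probability at most
$$|S||Q|e^{-k}\le|S|\varepsilon.\tag{A.13}$$

We claim that in each channel of a regular stage, the conditional maximal correlation between the outputs on $S$ and those on $S'$ satisfies
$$\varrho^2\le C|S|\varepsilon^{1/2}.\tag{A.14}$$
We may assume $|S|\varepsilon^{1/2}\le\frac12$. Let $R$ be the vector of heights on $S+Q$. Let $\eta$ collect the $\eta_{\mathbf{ij}}$ with $\mathbf i\in S$, and put $\Lambda=(R,\eta)$. The outputs on $S$ and on $S'$ are independent given $\Lambda$. So it suffices to prove
$$\operatorname{Var}E(F\mid\Lambda)\le C|S|\varepsilon^{1/2}$$
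for every $F=F(\sigma_S,\zeta_S)$ with $EF^2\le1$.

First remove the flags. Put $F_0=F(\sigma_S,0)$. Given $\Lambda$ and $\sigma_S$, the event $\zeta_S\ne0$ has probability at most $|S|\varepsilon\le\frac12$. Hence $EF_0^2\le2$, and the Cauchy–Schwarz inequality gives
$$E\big[E(F-F_0\mid\Lambda)^2\big]\le|S|\varepsilon\,E(F-F_0)^2\le6|S|\varepsilon.\tag{A.15}$$

If $P_b$ and $P_{b'}$ are laws of independent signs with means $b_{\mathbf i},b'_{\mathbf i}\in[-\frac12,\frac12]$, then
$$\int\Big(\frac{dP_b}{dP_{b'}}\Big)^2dP_{b'}=\prod_{\mathbf i}\Big(1+\frac{(b_{\mathbf i}-b'_{\mathbf i})^2}{1-(b'_{\mathbf i})^2}\Big)\le\exp\Big\{2\sum_{\mathbf i}(b_{\mathbf i}-b'_{\mathbf i})^2\Big\}.\tag{A.16}$$
For a nonzero value $r$ of $R$, obtain $r^-$ by lowering its first nonzero entry by one. Then $P\{R=r\}=\varepsilon P\{R=r^-\}$, and each value occurs as $r^-$ for at most $|S||Q|$ values of $r$. Passing from $r$ to $r^-$ changes at most $3^{N+1}k$ of the means, each by at most $\delta$. By (A.16) and the Cauchy–Schwarz inequality,
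$$E(F_0\mid R=r,\eta)^2\le\exp\{C(\log n)^{4/3}\}\,E(F_0^2\mid R=r^-,\eta).$$
Multiply by $P\{R=r\}$, sum over $r\ne0$, and average over $\eta$. This yields
$$E\big[E(F_0\mid\Lambda)^2;\,R\ne0\big]\le2|S||Q|\,\varepsilon\exp\{C(\log n)^{4/3}\}\le|S|\varepsilon^{1/2}.\tag{A.17}$$

Let $a_0$ be the mean of $F_0$ under independent fair signs. On $\{R=0\}$, all the means on $S$ are at most $\varepsilon^{1/3}$ in absolute value. Subtracting $1$ from the likelihood ratio and using (A.16), we get on this event
$$\big(E(F_0\mid\Lambda)-a_0\big)^2\le\big(e^{2|S|\varepsilon^{2/3}}-1\big)E(F_0^2\mid\Lambda)\le C|S|\varepsilon^{2/3}E(F_0^2\mid\Lambda).\tag{A.18}$$
In particular $a_0^2\le CE(F_0^2\mid\Lambda)$ on $\{R=0\}$. Since $P\{R\ne0\}\le|S||Q|\varepsilon\le|S|\varepsilon^{1/2}\le\frac12$, it follows that $a_0^2\le C$. Combining this with (A.15), (A.17), and (A.18) gives
$$E\big(E(F\mid\Lambda)-a_0\big)^2\le C|S|\varepsilon^{1/2},$$
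which proves (A.14).

Now let $A\in\mathscr B(S)$ and $A'\in\mathscr B(S')$. Integrate out the private randomness of Step 3. Then $P(AA')-P(A)P(A')$ becomes the covariance of two $[0,1]$-valued functions of the types and outputs on $S$ and on $S'$, respectively. Their conditional means given all the types depend on disjoint sets of types, and so are independent. The covariance is therefore the mean of the conditional covariance.

Given the types, the channels are independent, and Lemma 2.2 applies. A channel of stage $p$ has $\varrho=0$ if $\hat d(S,S')>2N^{1/2}m_p$. By (A.13) and (A.14),
$$\alpha(\mathscr B(S),\mathscr B(S'))\le C|S|\sum_{p:\ 2N^{1/2}m_p\ge\hat d(S,S')}\varepsilon_p^{1/4}.$$
For every $\nu$ we have $\varepsilon_p^{1/4}=O(m_p^{-\nu})$, and $m_{p+1}\ge2m_p$. This proves (ii), on taking $\varphi(0)\ge1$ to cover intersecting sets.

*Step 6. The weight.* For $l\in L_p$, let $\tilde e_{l,s}(\theta)$ be a large multiple of $\sin(2^{a(l,s)}\pi v(\theta))$, truncated to $[-1,1]$. Choose the multiple so that
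$$P\{\tilde e_{l,s}(\Theta)\ne e_{l,s}(\Theta)\}\le n_p^{-2}M_l^{-1}.\tag{A.19}$$
These functions are continuous and have mean zero on the sphere.

Let $\psi(z)=\min\{1,(2-|z|)_+\}$. Let $\chi:R\to[0,1]$ be Lipschitz, equal to $1$ on $[1,5]$, and zero outside $[\frac12,6]$. For $\|\theta\|=1$ define
$$\Psi_l(e^{-y}\theta)=\chi(y)\sum_{s\in Z}\psi(M_l^2y-s)\,\tilde e_{l,s}(\theta),\qquad W_p=\sum_{l\in L_p}2^{-l}\Psi_l.$$
Here the index $s$ of $\tilde e_{l,s}$ is read modulo $M_l$, and $\Psi_l(0)=0$. At each point at most four terms of the sum over $s$ are nonzero. Thus $\Psi_l$ is continuous, $|\Psi_l|\le4$, $\int\Psi_l=0$, and
$$|\Psi_l(e^hu)-\Psi_l(u)|\le C\min\{1,M_l^2|h|\}.$$
For $0<|h|\le\frac12$, splitting according to whether $M_l^2\le|h|^{-1/2}$ gives
$$\sum_l2^{-l}\min\{1,M_l^2|h|\}\le|h|^{1/2}+\frac C{\log(1/|h|)}\le\frac C{\log(1/|h|)}.$$

Let $w_0$ be the probability density proportional to $(1-\|u\|)_+$. For coefficients $\omega_p\in[0,1]$, put
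$$w=w_0+\sum_p\omega_pW_p.\tag{A.20}$$
The series converges uniformly, is bounded in absolute value by $8k_1^{-1/8}$, and vanishes for $\|u\|\ge e^{-1/2}$. So $w\ge0$ when $m_1$ is large, and (iii) holds for every choice of the coefficients.

*Step 7. Divergence.* At stage $p$, observe the field on $I_n=\{1,\dots,m\}^N$. We first show that
$$Y_p\equiv\frac{k^{1/2}}{n\Gamma_n^d}\sum_{\mathbf i\in I_n}W_p(X_{\mathbf i}/\Gamma_n)\to\infty\quad\text{in probability as }p\to\infty.\tag{A.21}$$
By (A.19), replacing $\tilde e$ by $e$ changes this sum with probability at most $|L|/n$. We make this replacement.

Let $\mathbf i^*$ be the site of the $k$th nearest neighbor, and put $T^*=T_{\mathbf i^*}=-\log\Gamma_n$. The $T_{\mathbf i}$ are independent, so $n\Gamma_n^d/k\to1$ in probability. Each of the following events has probability tending to one.

(a) The site $\mathbf i^*$ is a pointer of stage $p$. This holds because $T^*-d^{-1}\log(n/k)\to0$ in probability.

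(b) The set $I_n$ contains at least $k/C$ carriers of stage $p$. Their number is binomial, with mean at least $e^{-3d}(1-e^{-d})k$.

(c) Every pointer of stage $p$ in $I_n$ takes its $l$th word from a flagged channel, for every $l\in L$. Each flag equals $1$ with probability at least $\varepsilon^{\lambda_l+1}/2$, so this fails with probability at most
$$n\sum_{l\in L}\big\{d/M_l+\exp(-M_l\varepsilon^{\lambda_l+1}/2)\big\},$$
which tends to zero by (A.9).

On these events, the height at $\mathbf i^*$ in channel $(l,t_l(T^*))$ equals $\lambda_l$. Since $\mathbf i^*\in\mathbf i+Q$ for all $\mathbf i\in I_n$, in that channel
$$B_{\mathbf i}=\lambda_l\delta\qquad\text{for all }\mathbf i\in I_n.\tag{A.22}$$

By (A.12),
$$\Psi_l(X_{\mathbf i}/\Gamma_n)=\chi(T_{\mathbf i}-T^*)\sum_s\psi\big(M_l^2(T_{\mathbf i}-T^*)-s\big)\,\sigma_{\mathbf i}(l,\ t_l(T_{\mathbf i})-s).$$
The coefficients of the signs are nonnegative and sum to at most $4$. They vanish unless $T_{\mathbf i}>T^*$, which holds at fewer than $k$ sites. For a carrier, (a) gives $1<T_{\mathbf i}-T^*<5$, so the factor $\chi$ equals $1$. The term with $s=\lfloor M_l^2T_{\mathbf i}\rfloor-\lfloor M_l^2T^*\rfloor$ then has coefficient $1$, and its sign comes from channel $(l,t_l(T^*))$.

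Condition on all types, heights, variables $\eta$, flags, and $T_{\mathbf i}$. The signs are then independent, with the means given in Step 2. On the events (a)–(c), relations (A.10), (A.11), and (A.22), together with $B_{\mathbf i}\ge0$ in all channels, show that the sum in (A.21) has conditional mean at least
$$C^{-1}k\delta\sum_{l\in L}2^{-l}\lambda_l-4k\varepsilon^{1/3}\ge C^{-1}k^{1/2}(\log n)^{1/6}.$$
Its conditional variance is at most $16k$. Chebyshev's inequality proves (A.21).

It remains to prevent cancellation by the other terms of (A.20). Take the $\omega_p$ independent, uniform on $[0,1]$, and independent of the field. At sample size $n_p$, the error $k^{1/2}(f_n(0)-f(0))$ equals $\omega_pY_p$ plus a quantity that does not involve $\omega_p$. Integrating first over $\omega_p$, we get for each $a>0$
$$P\{k^{1/2}|f_n(0)-f(0)|\le a\}\le E\min\{1,2a/|Y_p|\}\to0.$$
Thus the conditional mean of $(1+k^{1/2}|f_n(0)-f(0)|)^{-1}$ given the coefficients tends to zero in $L^1$. Along a subsequence it tends to zero for almost every choice of coefficients. Fixing one such choice proves (iv).

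Finally, choose a Lipschitz radial density that equals $1/c$ on $\{\|u\|\le\frac12\}$. Apply to each observation the increasing radial map that carries the uniform law on the unit ball to this density. The map is the identity on $\{\|u\|\le\frac12\}$, and sends the remaining points outside that set. It preserves stationarity, (ii), and Assumption 2. It leaves $f_n(0)$ unchanged when $\Gamma_n<\frac12$, an event whose probability tends to one. This gives (i) and completes the proof. ∎

## REFERENCES

[1] ANDREWS, D. W. K., AND POLLARD, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Internat. Statist. Rev.* **62** 119–132.

[2] BEN HARIZ, S. (2005). Uniform CLT for empirical process. *Stochastic Process. Appl.* **115** 339–358.

[3] BOENTE, G., AND FRAIMAN, R. (1988). Consistency of a nonparametric estimate of a density function for dependent variables. *J. Multivariate Anal.* **25** 90–99.

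[4] BOLTHAUSEN, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* **10** 1047–1050.

[5] BOUKA, S. (2026). Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921.

[6] BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

[7] BRADLEY, R. C. (2011). On possible mixing rates for some strong mixing conditions for $N$-tuplewise independent random fields. arXiv:1107.3854.

[8] BRYC, W., AND SMOLEŃSKI, W. (1993). Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.* **119** 629–635.

[9] DEDECKER, J. (1998). A central limit theorem for stationary random fields. *Probab. Theory Related Fields* **110** 397–426.

[10] DEHLING, H., AND PHILIPP, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** 689–701.

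[11] EL MACHKOURI, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Stat. Inference Stoch. Process.* **14** 73–84.

[12] GAO, Y., HOU, Y., AND LIN, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

[13] KRIVINE, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31** 16–30.

[14] LI, J., AND TRAN, L. T. (2009). Nonparametric estimation of conditional expectation. *J. Statist. Plann. Inference* **139** 164–175.

[15] LOFTSGAARDEN, D. O., AND QUESENBERRY, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

[16] MACK, Y. P. (1980). Asymptotic normality of multivariate $k$-NN density estimates. *Sankhyā Ser. A* **42** 53–63.

[17] MOORE, D. S., AND YACKEL, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* **5** 143–154.

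[18] MOORE, D. S., AND YACKEL, J. W. (1977). Large sample properties of nearest neighbor density function estimators. In *Statistical Decision Theory and Related Topics II* (S. S. Gupta and D. S. Moore, Eds.). Academic Press, New York.

[19] TRAN, L. T., AND YAKOWITZ, S. (1993). Nearest neighbor estimators for random fields. *J. Multivariate Anal.* **44** 23–46.

[20] *The empirical process of strongly mixing data* (2026). Preprint, arXiv:2612.26461.
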